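# The minimax risk of community detection in networks observed through edge nominations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is assembled from the reports of its nodes, each node filters its connections through its own unknown nomination function. Li, Levina and Zhu modeled this process and showed that spectral clustering mislabels a fraction of nodes that is at most inversely proportional to a spectral signal-to-noise ratio. We determine the optimal error in their model and attain it with one polynomial-time algorithm. The optimal error is $e^{-(1+o(1))I}$, where $I$ is the smallest Chernoff information between two communities, with no condition on degrees, rank or incoherence. If no sender favors one community over another by more than a fixed factor, the error has exact order $e^{-I}/\sqrt I$, and exact recovery is possible if and only if $I-\log n+\frac12\log\log n\to\infty$. For sparse networks with comparable degrees and non-lattice likelihood ratios, we also find the leading constant of the local minimax risk. It exceeds the constant of an oracle that knows the nomination probabilities by an explicit factor, which is at least $e^{K/4}$ for $K$ symmetric communities.

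## 1 Introduction

Grouping the nodes of a network into communities is a basic task of network analysis, and under the stochastic block model (SBM) of Holland et al. (1983) its limits are known in detail. Abbe and Sandon (2015) and Mossel et al. (2016) found thresholds for exact recovery. Zhang and Zhou (2016), Gao et al. (2017) and, more recently, Liu et al. (2026) obtained optimal error exponents. Zhou and Li (2018) determined the risk up to a constant factor; see also Zhou (2026).

Survey networks fit this theory poorly, because respondents differ in how many contacts they name and in which ones they choose. Li, Levina and Zhu (2020) addressed this by giving every node an arbitrary nomination function. Their main theorem concerns $K$-means applied to the right singular vectors of the adjacency matrix. Let $P$ be the expected adjacency matrix and $\|P\|_\infty$ its largest entry. If $n\|P\|_\infty\gtrsim\log n$ and $\mathsf s$ below is large, the theorem bounds the misclustering rate, with probability $1-1/n$, by

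$$
C/\mathsf s,\qquad \mathsf s=\frac{\sigma_K(P)^2}{n\|P\|_\infty}. \tag{1}
$$

They also obtained exact recovery when degrees grow faster than $\log n$, under a spectral gap condition and an incoherence condition. The bound (1) decays slowly and is sensitive to heterogeneity. For example, if degrees are of order $\log n$, a single respondent who names half of the network forces $\mathsf s\to0$.

Several other lines of work bear on this model. Zhou and Amini (2019) give polynomial rates for matrices with clusters on one side only. Cohen-Addad et al. (2022) treat two communities in which every sender prefers its own group, and obtain exact recovery under a condition on the least informative sender. Aalipur and Qin (2026) and Qing (2026) give sufficient conditions for exact recovery in directed and bipartite block models. Exponential rates are known for mixture models (Zhang and Zhou, 2024; Dreveton et al., 2024; Lyu et al., 2024) and for the popularity adjusted block model (Dreveton et al., 2025). Closest to our setting, Lyu and Gu (2025) refine spectral clustering by likelihood in mixtures of Bernoulli products, assuming full rank and probabilities bounded away from zero and one.

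These results leave at least a factor $1+o(1)$ in the exponent. The sharper SBM results rely on a bounded number of connection parameters, whereas the nomination model has $nK$ of them.

In this paper we show that these $nK$ parameters do not affect the error exponent, however heterogeneous they are. When each sender's preferences are bounded, they cost only a constant factor in the risk. In a regular sparse regime we compute this factor and prove that no estimator can reduce it. One consequence is that (1) improves to an expected error of $Ce^{-\mathsf s/5}$, with no degree condition.

Section 2 describes the model and the algorithm, and Section 3 states the guarantees. Section 4 evaluates them for the parametric model of Li et al. (2020), and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Community detection with unknown nomination functions

### 2.1 The general nomination model

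There are $n$ nodes with labels $c_j\in[K]$, where $K\ge2$ is fixed and known. Write $G_k=\{j:c_j=k\}$ and $n_k=|G_k|$. In the model of Li et al. (2020), an edge from $i$ to $j$ exists with probability $B_{c_ic_j}$ and is then reported with probability $f_i(B_{c_ic_j})$. The observed matrix $A$ therefore has independent Bernoulli entries with means

$$
P_{ij}=p_{ic_j},\qquad p_{ik}=B_{c_ik}\,f_i(B_{c_ik}). \tag{2}
$$

We call $p_k=(p_{ik})_{i\le n}$ the *profile* of community $k$. Let $Q_a$ be the product Bernoulli law with mean vector $a$, and $\mathbb E_a$ its expectation. The columns $X_j$ of $A$ are independent, with $X_j\sim Q_{p_{c_j}}$.

**Assumption A1.** For known constants $\kappa\in(0,1/K)$ and $\eta\in(0,1)$, we have $n_k\ge\kappa n$ and $p_{ik}\le1-\eta$ for all $i,k$.

Let $\mathcal C_n$ be the set of labelings with all $n_k\ge\kappa n$. Every pair $(c,p)$ satisfying A1 arises from (2). Indeed, take a full-rank $B$ with distinct entries in $(1-\eta,1)$ and set $f_i(B_{c_ik})=p_{ik}/B_{c_ik}$. We therefore treat $(c,p)$ as the parameter. We use the loss that is bounded in (1),

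$$
\ell(\hat c,c)=\min_{\pi}\sum_k\frac{|G_k\setminus\hat G_{\pi(k)}|}{n_k},
$$

where $\pi$ ranges over permutations of $[K]$.

For nonnegative vectors let $h(a,b)=\|\sqrt a-\sqrt b\|_2$, and for mean vectors let

$$
I_t(a,b)=-\sum_i\log\{a_i^{1-t}b_i^t+(1-a_i)^{1-t}(1-b_i)^t\}. \tag{3}
$$

Define

$$
h_{kl}=h(p_k,p_l),\quad I_{kl}=\sup_{0<t<1}I_t(p_k,p_l),\quad H=\min_{k\ne l}h_{kl}^2,\quad I=\min_{k\ne l}I_{kl}.
$$

Throughout, $C$ and the constants implicit in $\lesssim$ and $\asymp$ depend only on $K$, on the constants in the assumptions in force, and on the input $\Omega_0$ of Algorithm 2.

**Proposition 1.** *In model (2), $H\ge\mathsf s$. Under A1, $h_{kl}^2/2\le I_{kl}\le Ch_{kl}^2$ and $I\le n\log(1/\eta)$.*

### 2.2 An initial partition by recursive bisection

The appropriate weight for a sender depends on which communities are being compared. We therefore split the nodes recursively and recompute the weights within each cell. For nonempty $T\subseteq[n]$, let $\bar X_T=A\mathbf 1_T/|T|$. For $S\subseteq T$, set

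$$
\xi_i(S,T)=\frac{(A\mathbf 1_S)_i}{(A\mathbf 1_T)_i}-\frac{|S|}{|T|}\in[-1,1],\qquad \Phi(S,T)=\sum_i\xi_i(S,T)^2\,\bar X_{T,i}, \tag{4}
$$

with $\xi_i=0$ if $(A\mathbf 1_T)_i=0$.

If $v\in\{\pm1\}^T$ is the sign vector of $S$, then $\xi_i\bar X_{T,i}=\sum_{j\in T}v_j(A_{ij}-\bar X_{T,i})/(2|T|)$. Thus $\Phi=v^\top Mv$ for a positive semidefinite matrix $M$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any matrix $M$, finds sign vectors $u,v$ for which $u^\top Mv$ is at least an absolute positive constant times its maximum over sign vectors. Here $u^\top Mv\le\max(u^\top Mu,v^\top Mv)$, so we can compute a set $S_T$ with $\Phi(S_T,T)\gtrsim\max_S\Phi(S,T)$.

**Algorithm 1 (Recursive bisection).** Given a set $N$ of columns, start with the single cell $N$, put $m=\lceil\kappa n/8\rceil$, and repeat $K-1$ times:

1. Select the cell $T$ with the largest $\Phi(S_T,T)$.
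2. Compute the scores $s_j=\xi(S_T,T)^\top X_j$ for $j\in T$, and sort them as $s_{(1)}\le s_{(2)}\le\cdots$.
3. Choose $q\in[m,|T|-2m]$ maximizing $s_{(q+m)}-s_{(q)}$, and let $\tau=(s_{(q)}+s_{(q+m)})/2$. Split $T$ into $\{s_j\le\tau\}$ and $\{s_j>\tau\}$.

If a step fails to produce two nonempty cells, return any partition into $K$ nonempty cells.

**Proposition 2.** *Under A1, Algorithm 1 with $N=[n]$ has loss at most $C/H$ with probability at least $1-e^{-2n}$.*

By Proposition 1, this already gives the rate (1) without a degree condition. Grothendieck's inequality, which underlies the Alon–Naor algorithm, was applied to sparse community detection by Guédon and Vershynin (2016). Our analysis uses a Hellinger version of the resilience property of Steinhardt et al. (2018).

### 2.3 Refinement by corrected likelihood ratio tests

We refine the partition with the leave-one-out scheme of Gao et al. (2017). Estimated profiles can have spurious zeros, so we limit the likelihood ratios, following the idea of Huber (1965). For $x,y\in[0,1)^n$ and $\Omega\ge2$, define the *clipped pair* coordinatewise by

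$$
x^\Omega=x\vee(y/\Omega),\qquad y^\Omega=y\vee(x/\Omega).
$$

Its log likelihood ratio is

$$
L(z)=\sum_iw_iz_i+\sum_i\log\frac{1-y_i^\Omega}{1-x_i^\Omega},\qquad w_i=\operatorname{logit}y_i^\Omega-\operatorname{logit}x_i^\Omega, \tag{5}
$$

with $w_i=0$ if $x_i=y_i=0$.

**Algorithm 2 (Corrected likelihood refinement).** Fix an integer $\Omega_0\ge2$. Run Algorithm 1 on $[n]$ to obtain a reference partition. Then, for each node $j$:

1. Run Algorithm 1 on $[n]\setminus\{j\}$ to obtain cells $T_1,\dots,T_K$.
2. Compare each pair of cells $T_k,T_l$ as follows.
   - Set $x=\bar X_{T_k}\wedge(1-\eta/2)$ and $y=\bar X_{T_l}\wedge(1-\eta/2)$.
   - Take the least integer $\Omega\ge\Omega_0$ with $\|x^\Omega-x\|_1+\|y^\Omega-y\|_1\le\Omega^2$. Put $\hat a=x^\Omega$ and $\hat b=y^\Omega$, and let $\hat L,\hat w$ be given by (5).
   - Let $\hat t$ maximize $I_t(\hat a,\hat b)$ over $t\in\{0,1/n,\dots,1\}$, and put
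   $$
   \hat\Delta=\frac{\hat t}{|T_k|}\sum_ie^{\hat t\hat w_i}-\frac{1-\hat t}{|T_l|}\sum_ie^{-(1-\hat t)\hat w_i}. \tag{6}
   $$
   - Cell $T_l$ wins if $\hat L(X_j)>\hat\Delta$, and $T_k$ wins otherwise.
3. Select the cell that wins all its comparisons, or any cell if there is none. Let $\hat c_j$ be the index of the reference cell that overlaps it most.

The algorithm runs in polynomial time. The offset (6) balances the effect of estimation noise on the two types of error. It matters only for the leading constant.

## 3 Theoretical properties

In this section $\hat c$ is the output of Algorithm 2, and infima range over all estimators $\tilde c$.

### 3.1 The optimal exponent for arbitrary nomination functions

**Theorem 1 (Optimal exponent).** *Assume A1 and $I\ge C$. Then*

$$
\mathbb E\,\ell(\hat c,c)\le\exp\Big\{-I+CI\,\frac{\log\log I}{\log I}\Big\},
\qquad
\inf_{\tilde c}\sup_{c\in\mathcal C_n}\mathbb E\,\ell(\tilde c,c)\ge\exp\{-I-CI^{3/4}\}.
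$$

*The lower bound holds for each fixed $p$, even if $p$ is known. As $n\to\infty$, the expected loss can tend to zero uniformly over $\mathcal C_n$ if and only if $I\to\infty$.*

The theorem allows silent senders, dense and sparse senders in one network, zero probabilities, and linearly dependent profiles. The next corollary compares it directly with (1).

**Corollary 1.** *Assume only (2) and $c\in\mathcal C_n$. Delete each edge independently with probability $1/2$ and run Algorithm 2 with $\eta=1/2$. Then $\mathbb E\,\ell(\hat c,c)\le Ce^{-H/5}\le Ce^{-\mathsf s/5}$. If $\mathsf s\ge10\log n$, all labels are recovered with probability at least $1-C/n$.*

The hypotheses of the exact recovery theorem of Li et al. (2020) imply $\mathsf s/\log n\to\infty$, so the corollary covers that setting as well.

### 3.2 The order of the risk and exact recovery

**Assumption A2.** For some constant $\omega$, $p_{ik}\le\omega p_{il}$ for all $i,k,l$.

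This condition compares probabilities only within a row. It leaves out-degrees unrestricted, and the algorithm does not need to know $\omega$.

**Theorem 2 (Optimal order).** *Assume A1, A2 and $n\ge C$. For each fixed $p$,*

$$
\frac{e^{-I}}{C\sqrt{1+I}}\le\inf_{\tilde c}\sup_{c\in\mathcal C_n}\mathbb E\,\ell(\tilde c,c)\le\sup_{c\in\mathcal C_n}\mathbb E\,\ell(\hat c,c)\le\frac{Ce^{-I}}{\sqrt{1+I}}.
$$

*Exact recovery with probability tending to one, uniformly over $\mathcal C_n$, is possible if and only if*

$$
I-\log n+\tfrac12\log\log n\to\infty,
$$

*and in that case Algorithm 2 achieves it.*

### 3.3 The exact cost of unknown nomination functions

**Assumption A3.** We have $\rho_n\le p_{ik}\le\omega\rho_n$ for all $i,k$, where $\rho_n\to0$ and $n\rho_n\to\infty$. Moreover, for all $k\ne l$ and every real $s\ne0$,

$$
\liminf_{n\to\infty}\frac1n\sum_i\Big\{1-\cos\Big(s\log\frac{p_{il}}{p_{ik}}\Big)\Big\}>0. \tag{7}
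$$

Condition (7) says that the log ratios do not concentrate on a lattice. Such conditions are customary in exact large deviation asymptotics (Bahadur and Ranga Rao, 1960). The degrees may diverge arbitrarily slowly.

Let $t_{kl}$ maximize $I_t(p_k,p_l)$, so that $t_{lk}=1-t_{kl}$. Let $V_{kl}$ be the value of $-\partial_t^2I_t(p_k,p_l)$ at $t_{kl}$. Define

$$
R_{kl}=\frac{e^{-I_{kl}}}{t_{kl}t_{lk}\sqrt{2\pi V_{kl}}},\qquad
v_{kl}=\frac1{n_k}\sum_i\Big(\frac{p_{il}}{p_{ik}}\Big)^{t_{kl}},\qquad
\gamma_{kl}=\frac{t_{kl}t_{lk}}2(v_{kl}+v_{lk}),
$$

and put

$$
R^\dagger(c,p)=\sum_{k<l}e^{\gamma_{kl}}R_{kl}.
$$

For comparison, consider an oracle that knows $p$ and classifies each column by maximum likelihood. The sum of its $K$ error probabilities is

$$
R^*(p)=\sum_{z\in\{0,1\}^n}\Big\{\sum_kQ_{p_k}(z)-\max_kQ_{p_k}(z)\Big\}.
$$

**Theorem 3 (Exact local minimax risk).** *Let $\Omega_0>\omega$.*

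1. *Under A1 and A3,*
$$
R^*(p)=(1+o(1))\sum_{k<l}R_{kl},\qquad \mathbb E\,\ell(\hat c,c)\le(1+o(1))R^\dagger(c,p).
$$
2. *Let $p^0$ satisfy A3, and fix proportions $\alpha_k>\kappa$ summing to one. Let $\epsilon_n\to0$ with $\epsilon_n^2\min(n\rho_n,1/\rho_n)\to\infty$. Let $\mathcal N_n$ consist of all $(c,p)$ with $|n_k/n-\alpha_k|\le\epsilon_n$ and $|p_{ik}/p^0_{ik}-1|\le\epsilon_n$ for all $i,k$. Then*
$$
\inf_{\tilde c}\ \sup_{(c,p)\in\mathcal N_n}\frac{\mathbb E\,\ell(\tilde c,c)}{R^\dagger(c,p)}\longrightarrow1,
$$
*and Algorithm 2 attains this limit.*

Under A3, each $\gamma_{kl}$ is bounded away from zero and infinity. The oracle risk is therefore unattainable uniformly over $\mathcal N_n$, even by an estimator that is told every profile entry to relative accuracy $\epsilon_n$.

## 4 Application to the nomination stochastic block model

The nomination stochastic block model (NSBM) of Li et al. (2020) takes $P_{ij}=\theta_iB_{c_ic_j}^{\lambda_i}$. If $B$ is fixed with positive entries and the $\lambda_i$ are bounded, then A2 holds for any $\theta_i\ge0$. Since $(\sqrt a-\sqrt b)^2\asymp a\log^2(b/a)$ for $a\asymp b$, Theorem 2 and Proposition 1 give the following.

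**Corollary 2.** *For such an NSBM satisfying A1, $\mathbb E\,\ell(\hat c,c)\le Ce^{-I}/\sqrt{1+I}$, where*

$$
I\asymp\min_{k\ne l}\sum_i\theta_i\lambda_i^2\log^2(B_{c_ik}/B_{c_il}).
$$

The corresponding bound of Li et al. (2020) is $C/(n\rho_n)$. It requires $n\rho_n\gtrsim\log n$ and finitely many values of $\theta_i/\rho_n$ and $\lambda_i$.

Now take $K$ equal communities, each with the same list of pairs $(\theta_i,\lambda_i)$. Let $B$ have unit diagonal and off-diagonal entries $\beta\in(0,1)$. Suppose $\theta_i\asymp\rho_n$, with $\rho_n$ as in A3, and suppose the empirical law of the bounded $\lambda_i$ converges to a law with a density. Then A3 holds, and $t_{kl}=1/2$ by symmetry. Hence

$$
\gamma_{kl}=\frac{K-2}4+\frac1{2n}\sum_i\cosh\Big(\frac{\lambda_i\log\beta}2\Big)\ge\frac K4.
$$

Li et al. (2020) simulate with $K=3$, $\beta=0.2$ and $\lambda_i$ averaging one. For these values Jensen's inequality gives $\gamma_{kl}>0.92$. The local minimax risk in the general model is then asymptotically more than $2.5$ times the oracle risk.

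## 5 Discussion

Unknown nomination functions leave the error exponent unchanged. They multiply the risk by a bounded factor under A2, and they multiply each pairwise term by exactly $e^{\gamma_{kl}}$ under A3.

The upper bounds concern a new algorithm and make no claim about the spectral method of Li et al. (2020). That algorithm solves $O(n)$ semidefinite programs, and we have not studied it numerically. The lower bounds concern the general model (2), in which a node's outgoing edges need not reveal its label. A method tailored to the NSBM could use those edges and might do better there. The leading constant without A3, and the case of growing $K$, are not addressed here.

## References

- Aalipur, B. and Qin, Y. (2026). Exact recovery by neighborhood smoothing in directed stochastic block models. arXiv:2601.16427.
- Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
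- Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.
- Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Breiman, L. (1968). *Probability*. Addison-Wesley.
- Cohen-Addad, V., Mallmann-Trenn, F. and Saulpic, D. (2022). Community recovery in the degree-heterogeneous stochastic block model. *COLT*.
- Dreveton, M., Gözeten, A., Grossglauser, M. and Thiran, P. (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.
- Dreveton, M., Liu, S., Grossglauser, M. and Thiran, P. (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.
- Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.
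- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.
- Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- Li, T., Levina, E. and Zhu, J. (2020). Community models for networks observed through edge nominations. arXiv:2008.03652.
- Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
- Lyu, Z., Chen, L. and Gu, Y. (2024). Degree-heterogeneous latent class analysis for high-dimensional discrete data. arXiv:2402.18745.
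- Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.
- Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.
- Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *J. Multivariate Anal.* 89.
- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.
- Zhang, A. Y. and Zhou, H. H. (2024). Leave-one-out singular subspace perturbation analysis for spectral clustering. *Ann. Statist.* 52.
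- Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
- Zhou, Z. and Amini, A. A. (2019). Analysis of spectral clustering algorithms for community detection: the general bipartite setting. *J. Mach. Learn. Res.* 20.
- Zhou, Z. and Li, P. (2018). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.

## Appendix A. Proofs

### A.1 Hellinger inequalities and uniform concentration

The function $h$ is a metric. Its square is homogeneous of degree one, and Cauchy–Schwarz gives the subadditivity $h^2(\sum x_j,\sum y_j)\le\sum h^2(x_j,y_j)$. Write $\|\xi\|_y^2=\sum_i\xi_i^2y_i$. From $|x_i-y_i|\le2\sqrt{y_i}\,|\sqrt{x_i}-\sqrt{y_i}|+(\sqrt{x_i}-\sqrt{y_i})^2$ and the triangle inequality,

$$
|\xi^\top(x-y)|\le2\|\xi\|_y\,h(x,y)+\|\xi\|_\infty h^2(x,y),\qquad \|\xi\|_x\le\|\xi\|_y+\|\xi\|_\infty h(x,y). \tag{8}
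$$

**Proof of Proposition 1.** Applying $P$ to $\mathbf 1_{G_k}/n_k-\mathbf 1_{G_l}/n_l$, which lies in the row space of $P$ when $\sigma_K(P)>0$, gives

$$
\|p_k-p_l\|_2^2\ge\sigma_K(P)^2(1/n_k+1/n_l)\ge4\sigma_K(P)^2/n.
$$

Also $\|p_k-p_l\|_2^2\le4\|P\|_\infty h_{kl}^2$. Hence $H\ge\mathsf s$.

Let $z_i\in[\eta,1]$ be the expression in braces in (3). Then $I\le n\log(1/\eta)$ and $1-z_i\le-\log z_i\le(1-z_i)/\eta$. Moreover,

$$
1-z_i=\chi_t(a_i,b_i)+\chi_t(1-a_i,1-b_i),\qquad \chi_t(a,b)=(1-t)a+tb-a^{1-t}b^t.
$$

The function $\chi_t$ is nonnegative and concave in $t$, so $\chi_t\le2\chi_{1/2}=(\sqrt a-\sqrt b)^2$. Taking $t=1/2$ gives the lower bound on $I_{kl}$. The upper bound follows from $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|/\sqrt\eta$. ∎

Put $C_0=8+4\log(1/\eta)$. Let $\mathcal E_N$ be the event that $h^2(A\mathbf 1_S,P\mathbf 1_S)\le C_0n$ for every $S\subseteq N$.

**Lemma 1.** *Under A1, $\mathbb P(\mathcal E_{[n]}^c)\le e^{-2I-2n}$.*

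**Proof.** Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$. Its Chernoff exponent at $z$ is at least $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$. Thus $\mathbb P(|\sqrt Z-\sqrt\mu|\ge u)\le2e^{-u^2}$, and $\mathbb E\exp\{(\sqrt Z-\sqrt\mu)^2/2\}\le3$. The rows are independent, so Markov's inequality and a union bound over $S$ give $\mathbb P(\mathcal E_{[n]}^c)\le6^ne^{-C_0n/2}$. Now use $I\le n\log(1/\eta)$. ∎

### A.2 The initial partition

Proposition 2 is trivial for bounded $H$, and otherwise follows from Lemma 1 and the next lemma. Since $H\le n$, a large $H$ forces a large $n$.

**Lemma 2.** *Assume A1 and $H\ge C$, and let $N$ omit at most one node. On $\mathcal E_N$, the cells returned by Algorithm 1 can be numbered so that*

$$
|G_k\cap T_l|\le Cn/h_{kl}^2\quad(k\ne l),\qquad h(\bar X_{T_k},p_k)\le C.
$$

**Proof.** We show inductively that the cells $T$ can be assigned nonempty sets $\mathcal K(T)$, which partition $[K]$, such that

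$$
|G_k\cap T|\le Cn/h_{kl}^2\qquad\text{for }k\notin\mathcal K(T),\ l\in\mathcal K(T). \tag{9}
$$

The constant may increase at each of the $K-1$ steps. Initially $\mathcal K(N)=[K]$. If (9) holds for all cells and $H$ is large, then $|G_l\cap T|\ge\kappa n/2$ for every $l\in\mathcal K(T)$.

Fix a cell $T$ and let $D=\max_{k,l\in\mathcal K(T)}h_{kl}$. For $j\in T$, put $c_j'=c_j$ if $c_j\in\mathcal K(T)$, and otherwise let $c_j'$ be a fixed element of $\mathcal K(T)$. Subadditivity, (9) and $\mathcal E_N$ give, for nonempty $S\subseteq T$ and $l\in\mathcal K(T)$,

$$
h^2\Big(A\mathbf 1_S,\sum_{j\in S}p_{c_j'}\Big)\le Cn,\qquad h(\bar X_S,p_l)\le D+C\sqrt{n/|S|}. \tag{10}
$$

*Choice of the cell.* With $\xi=\xi(S,T)$, we have

$$
\Phi(S,T)=\|\xi\|_{\bar X_T}^2=\frac{|S|}{|T|}\,\xi^\top(\bar X_S-\bar X_T).
$$

By (8) and (10), $\Phi\le C\sqrt\Phi\,(D+1)+C(D+1)^2$. Thus $\Phi\le C(D+1)^2$ for all $S$.

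Suppose $|\mathcal K(T)|\ge2$, so that $D^2\ge H$, and let $k,l$ attain $D$. The averages over $G_k\cap T$ and $G_l\cap T$ are within distance $C$ of $p_k$ and $p_l$. One of these two sets, say $S$, therefore has $h(\bar X_S,\bar X_T)\ge D/4$. For this set,

$$
\Phi(S,T)=\frac{|S|^2}{|T|^2}\sum_i\frac{(\bar X_{S,i}-\bar X_{T,i})^2}{\bar X_{T,i}}\ge\frac{\kappa^2}4h^2(\bar X_S,\bar X_T)\gtrsim D^2.
$$

A cell with $|\mathcal K(T)|\ge2$ exists as long as there are fewer than $K$ cells, and cells with $|\mathcal K(T)|=1$ have $\Phi\le C$. Hence the selected cell has $|\mathcal K(T)|\ge2$ and $\Phi(S_T,T)\asymp D^2$.

*Separation of the scores.* For the selected cell, put $\xi=\xi(S_T,T)$ and $\mu_k=\xi^\top p_k$ for $k\in\mathcal K(T)$. By (8) and (10), $\|\xi\|_{p_k}\le CD$. Apply (8) and the first part of (10) to the two sets on which $s_j-\mu_{c_j'}$ is positive and negative. This gives $\sum_{j\in T}|s_j-\mu_{c_j'}|\le CnD$. If $\bar s$ is the average score, it follows that

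$$
D^2\lesssim\Phi(S_T,T)\le\frac1{|T|}\sum_{j\in T}|s_j-\bar s|\le\max_k\mu_k-\min_k\mu_k+CD.
$$

So two consecutive values $\mu_{k_0}<\mu_{l_0}$ differ by at least $8\delta$, where $\delta=D^2/C$.

For $k\in\mathcal K(T)$, let $S=\{j\in G_k\cap T:s_j-\mu_k\ge\delta\}$. If $S$ is nonempty, then $\xi^\top(\bar X_S-p_k)\ge\delta$, and (8) forces $h(\bar X_S,p_k)\gtrsim D$. Therefore $|S|\le Cn/D^2$ on $\mathcal E_N$. Lower deviations are bounded in the same way.

Call $j\in T$ *typical* if $c_j\in\mathcal K(T)$ and $|s_j-\mu_{c_j}|<\delta$. At most $Cn/H<m/2$ nodes of $T$ are atypical. Each community in $\mathcal K(T)$ thus has at least $2m$ typical nodes.

*The cut.* Let $q$ be the number of scores that are at most $\mu_{k_0}+\delta$. This $q$ is admissible. All scores in $(\mu_{k_0}+\delta,\mu_{l_0}-\delta]$ are atypical, so $s_{(q+m)}-s_{(q)}\ge6\delta$.

The maximizing gap is at least as long. Hence $(\tau-3\delta,\tau+3\delta)$ contains fewer than $m$ scores, which implies $|\mu_k-\tau|>2\delta$ for all $k\in\mathcal K(T)$. Assign each such $k$ to the side of $\tau$ containing $\mu_k$. Typical nodes follow their communities. Each side has at least $m$ nodes, so it contains a typical node and receives a community.

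A community in $\mathcal K(T)$ loses at most $Cn/D^2$ nodes to the other side, and $D\ge h_{kl}$ for $k,l\in\mathcal K(T)$. For the remaining communities, (9) is inherited from $T$. This completes the induction. At the end every $\mathcal K(T)$ is a singleton, and (10) with $D=0$ gives the second claim. ∎

### A.3 The optimal exponent

Assume $H\ge C$. Fix $j\in G_k$ and $l\ne k$, and write $a=p_k$, $b=p_l$, $h=h_{kl}$ and $\mathcal E_j=\mathcal E_{[n]\setminus\{j\}}$. On $\mathcal E_j$, number the cells as in Lemma 2, and set

$$
Y_{jl}=\mathbf 1_{\mathcal E_j}\,Q_a(\hat L\ge\hat\Delta).
$$

Exchanging the two cells changes the signs of $\hat L$ and $\hat\Delta$, so their order is immaterial. The test and the event $\mathcal E_j$ are independent of $X_j$. On $\mathcal E_{[n]}$, Lemma 2 shows that Step 3 of Algorithm 2 matches cells of the same community. Hence

$$
\mathbb E\,\ell(\hat c,c)\le Ke^{-2I-2n}+\sum_k\frac1{n_k}\sum_{j\in G_k}\sum_{l\ne k}\mathbb EY_{jl}. \tag{11}
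$$

**Lemma 3.** *Let $x,y\in[0,1-\eta/2]^n$, $u\in[0,1]^n$, $\Omega\ge2$ and $0<t<1$, and let $L$ be as in (5). Then:*

1. $\|x^\Omega-x\|_1+\|y^\Omega-y\|_1\le12h^2(x,y)/\Omega$;
2. $I_t(x^\Omega,y^\Omega)\ge I_t(x,y)-C\Omega^{-\min(t,1-t)}h^2(x,y)$;
3. $\log\mathbb E_ue^{tL}\le-I_t(x^\Omega,y^\Omega)+C\sqrt\Omega\,h(x,y)h(u,x)+C\Omega h^2(u,x)$.

**Proof.** A coordinate changes only if one of $x_i,y_i$ exceeds twice the other. In that case $x_i\vee y_i\le12(\sqrt{x_i}-\sqrt{y_i})^2$, which gives part 1. In such a coordinate the first term in braces in (3) increases by at most $(x_i\vee y_i)\Omega^{-\min(t,1-t)}$, and the second term decreases. Their sum is at least $\eta/2$, which gives part 2.

The function $u\mapsto\log\mathbb E_ue^{tL}$ is concave. At $x^\Omega$ its value is $-I_t(x^\Omega,y^\Omega)$ and its gradient is

$$
g_i=\frac{e^{tw_i}-1}{1+x_i^\Omega(e^{tw_i}-1)}.
$$

If $x_i<x_i^\Omega$, then $g_i>0$. Thus $g^\top(u-x^\Omega)\le g^\top(u-x)$. Further, $g_i=0$ if $x_i^\Omega=0$, and otherwise $|g_i|\le C|y_i^\Omega-x_i^\Omega|/x_i^\Omega$. It follows that $\|g\|_\infty\le C\Omega$ and $\|g\|_x^2\le C\Omega h^2(x,y)$. Part 3 now follows from (8). ∎

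**Proof of the upper bound in Theorem 1.** On $\mathcal E_j$, the vectors in Algorithm 2 satisfy $h(x,a)+h(y,b)\le C$. Part 1 of Lemma 3 shows that the chosen level has $\Omega\le Ch^{2/3}$. Since $h^2(\hat a,x)\le\|\hat a-x\|_1\le\Omega^2$ and $e^{|\hat w_i|}\le C\Omega$, we have

$$
h(\hat a,a)+h(\hat b,b)+|\hat\Delta|\le Ch^{2/3}.
$$

Markov's inequality and part 3 give, for every $t\in(0,1)$,

$$
\log Y_{jl}\le-I_t(\hat a,\hat b)+Ch^{4/3}.
$$

To bound $I_t(\hat a,\hat b)$ from below, let $L$ be the log likelihood ratio of the true pair $(a,b)$ clipped at level $h^{1/3}$. By Hölder's inequality,

$$
e^{-I_t(\hat a,\hat b)}\le(\mathbb E_{\hat a}e^{tL})^{1-t}(\mathbb E_{\hat b}e^{-(1-t)L})^t.
$$

Apply parts 2 and 3 of Lemma 3 to both factors. For $t\in[\zeta,1-\zeta]$ we obtain

$$
I_t(\hat a,\hat b)\ge I_t(a,b)-Ch^{2-\zeta/3}-Ch^{11/6}.
$$

Because $I_t(a,b)$ is concave and nonnegative, some $t\in[\zeta,1-\zeta]$ has $I_t(a,b)\ge(1-2\zeta)I_{kl}$. Take $\zeta=3\log\log h/\log h$ and use $h^2\asymp I_{kl}$ to get

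$$
Y_{jl}\le\exp\{-I_{kl}+CI_{kl}\log\log I_{kl}/\log I_{kl}\}. \tag{12}
$$

The right side is decreasing for large $I_{kl}$, so (11) completes the proof. ∎

For the lower bounds, let $O_{kl}=\sum_z\min\{Q_{p_k}(z),Q_{p_l}(z)\}$.

**Lemma 4.** *For $n\ge C$, any $p$, any $k\ne l$ and any estimator $\tilde c$,*

$$
\sup_{c\in\mathcal C_n}\mathbb E\,\ell(\tilde c,c)\ge O_{kl}/C,\qquad \inf_{c\in\mathcal C_n}\mathbb P\{\ell(\tilde c,c)=0\}\le e^{-nO_{kl}/C}.
$$

**Proof.** Choose a set $U$ of $\lfloor n\min\{\kappa/3,(1-K\kappa)/2\}\rfloor$ nodes. Fix the other labels so that each community receives at least $\kappa n$ of them. Draw the labels in $U$ independently and uniformly from $\{k,l\}$.

Within this family, the Hamming distance minimized over permutations equals the ordinary Hamming distance. Replace $\tilde c$ by the nearest member of the family in the former distance. By the triangle inequality, the replacement makes at most $2n\ell(\tilde c,c)$ errors. The labels in $U$ pose independent binary testing problems, each with Bayes error $O_{kl}/2$. So the expected number of errors is at least $|U|O_{kl}/2$, and the probability of no error is at most $(1-O_{kl}/2)^{|U|}$. ∎

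**Proof of the lower bound in Theorem 1.** Choose a pair with $I_{kl}=I$. Cauchy–Schwarz gives $O_{kl}\ge e^{-2I}/2$, so consistency requires $I\to\infty$ by Lemma 4.

Now let $I$ be large. Restrict to the common support of $Q_a$ and $Q_b$, and put $L=\log(Q_b/Q_a)=\sum_iL_i$ there. The function $I_t$ extends smoothly to $[0,1]$. By symmetry we may assume that it has a maximizer $t\le1/2$. Let $Q_r=e^IQ_a^{1-t}Q_b^t$ on the common support. This is a product law, and optimality of $t$ gives $\mathbb E_rL\ge0$ and $t\,\mathbb E_rL=0$. Also,

$$
O_{kl}=e^{-I}\,\mathbb E_r\min\{e^{-tL},e^{(1-t)L}\}. \tag{13}
$$

Let $\iota_i(t)\in[0,\log(1/\eta)]$ be the $i$th summand of $I_t$. Then

$$
\mathbb E_re^{\pm tL_i}=e^{\iota_i(t)-\iota_i(t\pm t)}\le e^{\iota_i(t)}.
$$

The inequality $z^2\le e^z+e^{-z}-2$ therefore gives $\operatorname{Var}_r(tL)\le CI$. With $\epsilon=I^{-1/4}$, Chebyshev's inequality yields $Q_r(tL>\epsilon I)\le CI^{-1/2}\le\epsilon/4$.

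Next, $Z=I-(1-t)L=\log(Q_r/Q_b)$ satisfies $\mathbb E_rZ\le I$ and $\mathbb E_re^{-Z}\le1$. Hence $\mathbb E_rZ_+\le I+1$, and $Z\le(1+\epsilon)(I+1)$ with probability at least $\epsilon/2$. Thus (13) gives $O_{kl}\ge(\epsilon/4)e^{-(1+\epsilon)(I+1)}$, and Lemma 4 applies. ∎

### A.4 The order of the risk

Write $\rho=\rho_n$ and $d=n\rho$. The next lemma adapts the Fourier proof of the local limit theorem (Breiman, 1968).

**Lemma 5.** *Let $Z$ be a constant plus $\sum_iw_iz_i$, where $z\sim Q_r$ and $\|w\|_\infty\le C$. Let $V=\operatorname{Var}Z$ and $1/C\le t\le1$.*

1. *We have $\mathbb E[e^{-tZ}\mathbf 1\{Z\ge0\}]\lesssim V^{-1/2}$.*
2. *Suppose that $r_i\asymp\rho\to0$, $d\to\infty$, $\mathbb EZ=o(\sqrt d)$, and (7) holds with $w_i$ in place of the log ratios. Then this expectation is $(1+o(1))/(t\sqrt{2\pi V})$. The same holds with $Z>0$ in the indicator.*

**Proof.** The characteristic function of $Z$ satisfies

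$$
|\varphi(s)|\le\exp\Big\{-\sum_ir_i(1-r_i)(1-\cos sw_i)\Big\}.
$$

This is at most $e^{-Vs^2/4}$ for $|s|\le s_0$, a small constant. With $u=s_0z/2$, define

$$
\psi(z)=\frac{\sin^2u}{u^2}+\frac{\sin^2(u+\pi/2)}{(u+\pi/2)^2}\gtrsim\frac1{1+z^2}.
$$

Then $\psi(z)=\int e^{\mathrm isz}\hat\psi(s)\,ds$ for a continuous $\hat\psi$ supported on $[-s_0,s_0]$. Part 1 follows from $e^{-tz}\mathbf 1\{z\ge0\}\le C\psi(z)$ and $\mathbb E\psi(Z)=\int\hat\psi\varphi$.

In part 2, $V\asymp d$. The averages in (7) are equicontinuous in $s$, so $|\varphi|$ is exponentially small in $d$ on compact sets excluding zero. The central limit theorem and dominated convergence give, for each real $\nu$,

$$
\sqrt{2\pi V}\,\mathbb E[e^{\mathrm i\nu Z}\psi(Z)]=\sqrt{2\pi V}\int\hat\psi(s-\nu)\varphi(s)\,ds\to2\pi\hat\psi(-\nu)=\int e^{\mathrm i\nu z}\psi(z)\,dz.
$$

By Lévy's continuity theorem, $\sqrt{2\pi V}\psi(z)\mathbb P(Z\in dz)$ converges weakly to $\psi(z)\,dz$. Integrate the bounded, almost everywhere continuous function $e^{-tz}\mathbf 1\{z\ge0\}/\psi(z)$, or its version with $z>0$. If $t$ varies, pass to subsequences on which it converges; these functions then converge uniformly. ∎

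**Proof of Theorem 2.** For bounded $I$, the risk bounds follow from $\ell\le K$, Lemma 4 and $O_{kl}\ge e^{-2I_{kl}}/2$. Assume that $I$ is large.

Let $w_i=\operatorname{logit}b_i-\operatorname{logit}a_i$, with $w_i=0$ in zero rows. Under A2, $|w_i|\le C$ and $\|w\|_a\asymp h$. The law proportional to $Q_a^{1-s}Q_b^s$ has coordinate variances of order $a_i$, so

$$
-\partial_s^2I_s(a,b)\asymp h^2\qquad(0\le s\le1). \tag{14}
$$

Since $I_0=I_1=0$ and $I_{kl}\ge h^2/2$, the maximizer $t=t_{kl}$ lies in $[1/C,1-1/C]$.

*Lower bound.* In (13), $L$ has mean zero, bounded summands and variance of order $I$. The Berry–Esseen theorem gives $Q_r(|L|\le M)\gtrsim I^{-1/2}$ for a large constant $M$. Hence $O_{kl}\gtrsim e^{-I}/\sqrt I$, as in Zhou and Li (2018), and Lemma 4 applies.

*Upper bound.* By (12), pairs with $I_{kl}>2I$ contribute at most $Ce^{-3I/2}$ to (11). It remains to treat pairs with $h^2\le CH$. Work on $\mathcal E_j$.

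We first bound the clipping level. If $y_i>2\omega x_i$, then A2 gives

$$
\sqrt{y_i}\le\sqrt{y_i/2}+|\sqrt{y_i}-\sqrt{b_i}|+\sqrt\omega\,|\sqrt{x_i}-\sqrt{a_i}|.
$$

A symmetric bound holds if $x_i>2\omega y_i$. Since $h(x,a)+h(y,b)\le C$, clipping at any level of at least $2\omega$ adds mass at most $C$. Therefore $\Omega$, $\|\hat w\|_\infty$ and $|\hat\Delta|$ are at most $C$. Truncation at $1-\eta/2$ affects at most $C$ coordinates, by Lemma 2. Consequently,

$$
\|\hat a-\bar X_{T_k}\|_1+\|\hat b-\bar X_{T_l}\|_1\le C,\qquad \sum_ie_i\le C, \tag{15}
$$

where $e_i=(\sqrt{\hat a_i}-\sqrt{a_i})^2+(\sqrt{\hat b_i}-\sqrt{b_i})^2$.

With the convention $0/0=1$, define

$$
\phi_i^s(x,y)=\log\Big\{a_i\Big(\frac yx\Big)^s+(1-a_i)\Big(\frac{1-y}{1-x}\Big)^s\Big\},\qquad
\Lambda(s)=\log\mathbb E_ae^{s\hat L}=\sum_i\phi_i^s(\hat a_i,\hat b_i).
$$

Note that $\sum_i\phi_i^s(a_i,b_i)=-I_s(a,b)$. Let $\operatorname{logit}r_i=\operatorname{logit}a_i+tw_i$. The gradient of $\phi_i^t$ at $(a_i,b_i)$ is

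$$
(g_i,g_i')=\Big(-t\,\frac{r_i-a_i}{a_i(1-a_i)},\ t\,\frac{r_i-b_i}{b_i(1-b_i)}\Big).
$$

Both entries are $O(|w_i|)$, and we set them to zero in zero rows. We claim that

$$
\big|\phi_i^t(\hat a_i,\hat b_i)-\phi_i^t(a_i,b_i)-g_i(\hat a_i-a_i)-g_i'(\hat b_i-b_i)\big|+a_i(\hat w_i-w_i)^2\le Ce_i. \tag{16}
$$

If $e_i<a_i/(16\omega)$, then $\hat a_i\asymp\hat b_i\asymp a_i$. Along the segment, the Hessian of $\phi_i^t$ and the derivative of the logit are $O(1/a_i)$, so Taylor's theorem gives (16). Otherwise $a_i,b_i,\hat a_i,\hat b_i$ are all $O(e_i)$. Since the ratios and $g_i,g_i'$ are bounded, each term in (16) is then $O(e_i)$.

Next we bound the linear terms. Let $W=\sum_{j'\in G_k\setminus\{j\}}g^\top(X_{j'}-a)$. The difference $|T_k|g^\top(\bar X_{T_k}-a)-W$ is a signed sum of terms $g^\top(A\mathbf 1_S-|S|a)$, where $S=G_{k'}\cap T_k$ or $S=G_k\cap T_{k'}$ with $k'\ne k$. For these sets, Lemma 2 and $\mathcal E_j$ give

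$$
h^2(A\mathbf 1_S,|S|a)\le Cn,\qquad |S|\,\|g\|_a^2\le Cnh^2/H\le Cn.
$$

By (8), each term is $O(n)$. Define $W'$ in the same way from $g'$, $b$ and $G_l$. Then (15) and (16) give

$$
\Lambda(t)\le-I_{kl}+C+C(|W|+|W'|)/n.
$$

Finally, let $\operatorname{logit}\hat r_i=\operatorname{logit}a_i+t\hat w_i$. Exponential tilting gives

$$
Q_a(\hat L\ge\hat\Delta)=e^{\Lambda(t)-t\hat\Delta}\,\mathbb E_{\hat r}\big[e^{-t(\hat L-\hat\Delta)}\mathbf 1\{\hat L\ge\hat\Delta\}\big]. \tag{17}
$$

By (16), $\|\hat w-w\|_a\le C$, so $\operatorname{Var}_{\hat r}\hat L\asymp\|\hat w\|_a^2\asymp h^2$. Lemma 5 yields

$$
Y_{jl}\le Ch^{-1}e^{-I_{kl}}\exp\{C(|W|+|W'|)/n\}. \tag{18}
$$

Each of $W,W'$ is a sum of independent, centered, bounded variables, with total variance at most $Cnh^2\le Cn^2$. Hence every fixed moment of the last factor in (18) is bounded. Substitution into (11) proves the upper bound.

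*Exact recovery.* We have $\mathbb P(\ell>0)\le n\,\mathbb E\ell$. Together with the second part of Lemma 4, this shows that exact recovery is possible precisely when $ne^{-I}/\sqrt{1+I}\to0$. The function $x+\frac12\log(1+x)$ has derivative in $[1,3/2]$ and equals $\log n+O(1)$ at $x=\log n-\frac12\log\log n$. So this condition is equivalent to the one stated. ∎

### A.5 The leading constant

Under A3, condition (7) gives $h_{kl}^2\asymp d$ for all $k\ne l$. Hence (14)–(18) hold for every pair. The second-order calculation below is a Bernoulli analogue of the dimension corrections known for Gaussian classification and clustering (Raudys and Young, 2004; Ndaoud, 2022).

**Proof of the oracle formula in Theorem 3.** Identity (13) holds for each pair with $I_{kl}$ in place of $I$. Applying Lemma 5 to $L$ and $-L$ gives $O_{kl}=(1+o(1))R_{kl}$. By the Bonferroni inequalities,

$$
0\le\sum_{k<l}O_{kl}-R^*(p)\le\sum_{k<l<k'}\sum_z\min\{Q_{p_k}(z),Q_{p_l}(z),Q_{p_{k'}}(z)\}.
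$$

Let $r_{kl}$ be the tilted mean vector of the pair $(k,l)$. Then $\min(Q_{p_k},Q_{p_l})\le e^{-I}Q_{r_{kl}}$. In logit coordinates, $r_{kl}$ is a convex combination of $p_k$ and $p_l$ with both weights at least $1/C$.

Given three profiles in logit coordinates, project them onto the line through two of them, obtaining $y_1\le y_2\le y_3$ with $y_3-y_1\gtrsim\sqrt n$. The projected tilted vectors of the pairs $(1,2)$ and $(2,3)$ differ by at least $(y_3-y_1)/C$. These two tilted vectors $r,r'$ thus satisfy $h^2(r,r')\gtrsim d$. The corresponding triple term is at most

$$
e^{-I}\sum_z\min\{Q_r(z),Q_{r'}(z)\}\le e^{-I-h^2(r,r')/2}=o(e^{-I}/\sqrt d).
$$

Since $\sum_{k<l}R_{kl}\asymp e^{-I}/\sqrt d$, the formula follows. ∎

**Proof of the upper bound in Theorem 3.** Consider any sequence of nodes $j\in G_k$, fix $l\ne k$, and keep the notation of Section A.4. We work on $\mathcal E_j$, whose probability tends to one.

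*Step 1: Algorithm 1 misplaces $o_P(n/d)$ nodes.* By Lemma 2, all sets of misplaced nodes belong to $\mathcal S=\{S:|S|\le Cn/d\}$, and $|\mathcal S|=e^{o(n)}$. Let $\Xi$ consist of the all-ones vector and the vectors $\bar\xi(S,T)$ obtained from (4) by replacing $A$ with $P$. The latter depend only on community counts, so $|\Xi|\le1+(n+1)^{2K}$.

For fixed $S\in\mathcal S$, the counts $(A\mathbf 1_S)_i$ are independent, with bounded means and $\mathbb E\exp\{(A\mathbf 1_S)_i\}\le C$. Given $\epsilon>0$, choose a constant $M$ such that $\mathbb E\exp\{((A\mathbf 1_S)_i-M)_+\}\le e^{\epsilon/2}$. By the inequalities of Bernstein and Markov, each of the bounds

$$
|\bar\xi^\top(A-P)\mathbf 1_S|\le\epsilon n,\qquad \sum_i\big((A\mathbf 1_S)_i-M\big)_+\le\epsilon n \tag{19}
$$

fails with probability exponentially small in $n$. Thus, with probability tending to one, they hold for all $S\in\mathcal S$ and $\bar\xi\in\Xi$.

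Consider a split of a cell $T$, with $\xi=\xi(S_T,T)$ and $\bar\xi=\bar\xi(S_T,T)$. Comparing the square roots of the ratios in (4) gives

$$
|\xi_i-\bar\xi_i|\le\frac2{\sqrt{(P\mathbf 1_T)_i}}\sum_{U\in\{S_T,T\}}\Big|\sqrt{(A\mathbf 1_U)_i}-\sqrt{(P\mathbf 1_U)_i}\Big|.
$$

Since $(P\mathbf 1_T)_i\gtrsim d$, the event $\mathcal E_j$ implies $\|\xi-\bar\xi\|_1\le Cn/\sqrt d$.

Let $S$ be the set of nodes of one community in $\mathcal K(T)$ that are sent to the wrong side. By the proof of Lemma 2, their scores deviate from the community value $\mu$ in the same direction, each by at least $2\delta\gtrsim d$. Using (19),

$$
d|S|\lesssim|\xi^\top(A-P)\mathbf 1_S|\le3\epsilon n+(M+C)\|\xi-\bar\xi\|_1.
$$

Since $\epsilon$ is arbitrary, $o_P(n/d)$ nodes are misplaced in total. By (19) with the all-ones vector, they receive $o_P(n)$ edges.

Put $\bar a=\bar X_{G_k\setminus\{j\}}$ and $\bar b=\bar X_{G_l}$. Their $\ell_1$ norms are $O_P(d)$, so

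$$
\|\bar X_{T_k}-\bar a\|_1+\|\bar X_{T_l}-\bar b\|_1=o_P(1). \tag{20}
$$

*Step 2: expansion of $\Lambda$.* Let $u_i=(\bar a_i-a_i,\bar b_i-b_i)$. These vectors are independent and centered, with independent components, and $\mathbb E\|u_i\|^4\le C\rho^2/n^2$. Call row $i$ *good* if $\|u_i\|\le\rho d^{-1/4}$. A row is bad with probability at most $4e^{-\sqrt d/C}$. Cauchy–Schwarz and Markov's inequality give

$$
\sum_{i\text{ bad}}\big(\rho+\|u_i\|+\|u_i\|^2/\rho\big)=o_P(1). \tag{21}
$$

Truncation followed by clipping acts on each row as a map that is 1-Lipschitz in the maximum norm and fixes the origin. For large $n$ it also fixes $(\bar a_i,\bar b_i)$ in good rows, because $\Omega\ge\Omega_0>\omega$. By (20) and (21),

$$
\|\hat a-\bar a\|_1+\|\hat b-\bar b\|_1=o_P(1).
$$

Consider the convex set $\mathcal D=\{(x,y)\in[0,1-\eta/2]^2:x\le Cy,\ y\le Cx\}$. On this set $|\phi_i^s(x,y)|\le C(\rho+x+y)$, and the gradient is bounded where $x,y\ge\rho/2$. For good rows, it follows that

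$$
|\phi_i^s(\hat a_i,\hat b_i)-\phi_i^s(\bar a_i,\bar b_i)|\le C(|\hat a_i-\bar a_i|+|\hat b_i-\bar b_i|).
$$

Here we use the gradient bound when the distance is at most $\rho/4$, and the size bound otherwise. Bad rows contribute $o_P(1)$ in total.

Within distance $\rho d^{-1/4}$ of $(a_i,b_i)$, the Hessian of $\phi_i^s$ is $J_i+o(1/\rho)$, uniformly in $i$ and $s$, where

$$
J_i=a_i^{1-s}b_i^s\begin{pmatrix}s(1+s)/a_i^2&-s^2/(a_ib_i)\\-s^2/(a_ib_i)&-s(1-s)/b_i^2\end{pmatrix}.
$$

Taylor's theorem, (21) and $\sum_i\|u_i\|^2/\rho=O_P(1)$ now give, for any deterministic sequence $s\in[0,1]$,

$$
\Lambda(s)=-I_s(a,b)+\sum_i\nabla\phi_i^s(a_i,b_i)^\top u_i+\frac12\sum_iu_i^\top J_iu_i+o_P(1).
$$

The linear sum has mean zero and variance $O(\rho)$. The quadratic sum has variance $O(1/n)$. Computing its mean, we obtain

$$
\Lambda(s)=-I_s(a,b)+\Gamma(s)+o_P(1), \tag{22}
$$

where

$$
\Gamma(s)=\frac{s(1+s)}{2n_k}\sum_i\Big(\frac{b_i}{a_i}\Big)^s-\frac{s(1-s)}{2n_l}\sum_i\Big(\frac{a_i}{b_i}\Big)^{1-s}.
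$$

*Step 3: the tilted law and the offset.* By (16), $\|\hat w-w\|_1\le Cn/\sqrt d$. Thus $\hat w$ inherits (7), and $\operatorname{Var}_{\hat r}\hat L=V_{kl}+O(\sqrt d)$.

The mean of $\hat L$ under $Q_{\hat r}$ is $\Lambda'(t)$. The function $\Lambda$ is convex and $\Gamma$ has a bounded derivative. Hence (14) and (22), with $\nu=\epsilon/\sqrt d$, give

$$
\pm\Lambda'(t)\le\frac{\Lambda(t\pm\nu)-\Lambda(t)}\nu\le C\epsilon\sqrt d+C+o_P(\sqrt d).
$$

Since $\epsilon$ is arbitrary, $\Lambda'(t)=o_P(\sqrt d)$. Part 2 of Lemma 5 therefore applies to (17) on events of probability tending to one.

The summands of $I_s$ are uniformly Lipschitz on $\mathcal D$. By (8) and (15), $\|\hat a-a\|_1+\|\hat b-b\|_1\le C\sqrt d$. Thus $\sup_s|I_s(\hat a,\hat b)-I_s(a,b)|\le C\sqrt d$, and (14) gives $\hat t-t\to0$. Since $|T_k|/n_k$ and $|T_l|/n_l$ tend to one,

$$
\hat\Delta=tv_{kl}-(1-t)v_{lk}+o(1).
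$$

As $\Gamma(t)=\frac t2\{(1+t)v_{kl}-(1-t)v_{lk}\}$, this gives $\Gamma(t)-t\hat\Delta=\gamma_{kl}+o(1)$. Substituting into (17),

$$
Y_{jl}=(1+o_P(1))\,\frac{e^{-I_{kl}+\gamma_{kl}}}{t_{kl}\sqrt{2\pi V_{kl}}}.
$$

By (18), $\sqrt d\,e^{I_{kl}}Y_{jl}$ is bounded in $L^2$, so the same asymptotic formula holds for $\mathbb EY_{jl}$. It is uniform in $j$, because the sequence of nodes was arbitrary. Now use (11) and $1/t_{kl}+1/t_{lk}=1/(t_{kl}t_{lk})$. ∎

**Proof of part 2 of Theorem 3.** Every sequence in $\mathcal N_n$ eventually satisfies A1 and A3, with a slightly adjusted $\rho_n$ and a ratio bound below $\Omega_0$. Part 1 therefore holds uniformly over $\mathcal N_n$, and only the lower bound remains.

Fix a large $M$ and put $\delta=M/\sqrt d$, so that $\delta\le\epsilon_n$ eventually. Draw the labels independently with probabilities $\alpha_k$. Independently set $p_{ik}=p_{ik}^0(1+\delta U_{ik})$, where the $U_{ik}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Expectations below include this prior. The event $\mathcal A=\{(c,p)\in\mathcal N_n\}$ fails with probability at most $2Ke^{-2n\epsilon_n^2}$.

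*Step 1: removing the permutation.* Let $c^\circ$ classify columns by maximum likelihood under $p^0$. Under any $p$ in the neighborhood, the log likelihood ratio of a wrong class to the true class has mean at most $-d/C$ and variance $O(d)$. Given $(c,p)$, the errors of $c^\circ$ are thus independent and have probability $o(1)$. Except with probability $e^{-n/C}$, there are at most $\kappa^2n/8$ of them.

Given an estimator $\tilde c$, let $\check c$ be a relabeling of it within Hamming distance $\kappa n/4$ of $c^\circ$. If none exists, put $\check c=c^\circ$. On $\mathcal A$ and the event just described, the loss of $\check c$ without permutation is at most $\ell(\tilde c,c)$. In the first case, $\check c$ labels a majority of each community correctly, so the identity permutation is optimal. In the second case, $\ell(\tilde c,c)\ge\kappa/8$, while $c^\circ$ has unpermuted loss at most $\kappa/8$.

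*Step 2: reduction to one column.* Reveal all labels other than $c_j$. Given these labels and their columns, the $p_{ik}$ are independent. Let $\tilde p_{ik}$ be their posterior means. The conditional law of $X_j$, given in addition that $c_j=k$, is then exactly $Q_{\tilde p_k}$. Consequently,

$$
\mathbb E\big[\mathbf 1\{\check c_j\ne c_j\}/\alpha_{c_j}\big]\ge\mathbb ER^*(\tilde p).
$$

The oracle formula applies uniformly to $\tilde p$ and shows that $R^*(\tilde p)\ge e^{-Cd}$. Since $n\epsilon_n^2/d\to\infty$, the exceptional probabilities above are negligible in comparison. Averaging over $j$ gives

$$
\mathbb E[\ell(\tilde c,c)\mathbf 1_{\mathcal A}]\ge(1-o(1))\sum_{k<l}\mathbb ER_{kl}(\tilde p). \tag{23}
$$

*Step 3: the information lost by averaging.* Fix $k<l$. Write $(a,b)$, $(a^0,b^0)$ and $(\tilde a,\tilde b)$ for the corresponding profiles of $p$, $p^0$ and $\tilde p$. Let $t$, $V$ and $\gamma$ be computed from $p^0$ with community sizes $n\alpha_k$. By (14), throughout the neighborhood $t_{kl}=t+o(1)$, $V_{kl}=(1+o(1))V$ and $\gamma_{kl}=\gamma+o(1)$.

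On the support of the prior, the summands of $I_t$ and of $\partial_tI_t$ have gradients $O(1)$ and Hessians $O(1/\rho)$. Each summand of $I_t(a,b)$ therefore varies over a range of length $O(\rho\delta)$. Since $n\rho^2\delta^2=M^2\rho\to0$, Hoeffding's lemma gives

$$
\mathbb Ee^{-I_{kl}(p)}\le\mathbb Ee^{-I_t(a,b)}\le\exp\{-\mathbb EI_t(a,b)+o(1)\}. \tag{24}
$$

Expand $\partial_tI_t(\tilde a,\tilde b)$ around $(a^0,b^0)$, where it vanishes. The remainder is $O(n\rho\delta^2)=O(M^2)$. The linear term is the conditional expectation of the same linear function of $p-p^0$, so its second moment is $O(M^2\rho)$. By (14),

$$
0\le I_{kl}(\tilde p)-I_t(\tilde a,\tilde b)\le C\{\partial_tI_t(\tilde a,\tilde b)\}^2/d,
$$

and the right side has mean $o(1)$. Jensen's inequality gives

$$
\mathbb Ee^{-I_{kl}(\tilde p)}\ge\exp\{-\mathbb EI_t(\tilde a,\tilde b)-o(1)\}. \tag{25}
$$

Next expand $I_t(a,b)$ around $(\tilde a,\tilde b)$. The Hessian of its $i$th summand equals that of $-x^{1-t}y^t$ at $(a_i^0,b_i^0)$, up to $o(1/\rho)$. The linear and mixed terms have posterior mean zero. Therefore

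$$
\mathbb E[I_t(a,b)-I_t(\tilde a,\tilde b)]=\frac{t(1-t)}2\sum_i(a_i^0)^{1-t}(b_i^0)^t\Big\{\frac{\mathbb E(a_i-\tilde a_i)^2}{(a_i^0)^2}+\frac{\mathbb E(b_i-\tilde b_i)^2}{(b_i^0)^2}\Big\}+o(1). \tag{26}
$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose $\vartheta$ has an absolutely continuous prior density on a compact subinterval of $(0,1)$, vanishing at the endpoints, with Fisher information $J$. Then any estimator based on $N$ Bernoulli$(\vartheta)$ trials has mean squared error at least $\{N\,\mathbb E[1/(\vartheta(1-\vartheta))]+J\}^{-1}$.

Here $J=\pi^2/(a_i^0\delta)^2$. Apply the inequality conditionally on the revealed labels, and then apply Jensen's inequality in $N$, whose mean is $(n-1)\alpha_k$. This gives

$$
\mathbb E(a_i-\tilde a_i)^2\ge\big(1-C/M^2-o(1)\big)\frac{a_i^0}{n\alpha_k},
$$

and the analogous bound holds for $b_i$. So (26) is at least $\gamma-C/M^2-o(1)$. With (24) and (25), we conclude that

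$$
\mathbb ER_{kl}(\tilde p)\ge e^{\gamma-C/M^2-o(1)}\,\mathbb ER_{kl}(p).
$$

Inserting this into (23) gives

$$
\mathbb E[\ell(\tilde c,c)\mathbf 1_{\mathcal A}]\ge e^{-C/M^2-o(1)}\,\mathbb E[R^\dagger(c,p)\mathbf 1_{\mathcal A}],
$$

where the $o(1)$ term does not depend on $\tilde c$. Hence every estimator satisfies $\sup_{\mathcal N_n}\mathbb E\,\ell/R^\dagger\ge e^{-C/M^2-o(1)}$. Let $n\to\infty$ and then $M\to\infty$. ∎
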